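# Block-proximal methods without nested sampling

Claude

*Autonomous unpublished manuscript*

We ask which random patterns of updates a primal–dual block-proximal method can tolerate. Each iteration may select any random set of primal and dual blocks, and any acyclic random pattern of over-relaxation between them, with non-negative weights of mean one. We prove that such a method converges on all convex problems, for small step lengths, if and only if no block ever both receives and passes on an over-relaxed value within one iteration. This condition gives almost sure convergence at the ergodic rate $O(1/N)$, and $O(1/N^2)$ when every coupling involves a strongly convex block. If the condition fails, the iterates are almost surely unbounded on one explicit problem, for every choice of step lengths. In particular, the Chambolle–Pock method may toss a fair coin to decide which variable goes first, but it may not reshuffle three or more blocks.

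## 1. Introduction

Many variational problems of imaging and data analysis are solved through the saddle-point formulation

$$\min_x\max_y\; G(x)+\langle Kx,y\rangle-F^*(y), \tag{P}$$

where $K$ is linear, and the convex functions $G$ and $F^*$ are sums over blocks of variables. The method of Chambolle and Pock [2] takes a proximal step in $x$, followed by a proximal step in $y$ that uses the over-relaxed point $2x^{i+1}-x^i$. Exchanging the roles of the variables gives a second method with the same guarantees [3]. We speak of $x$–$y$ and $y$–$x$ steps.

Most block-coordinate variants fix this direction and randomise only the selection of blocks. The stochastic method of [4, 5] samples one side and updates the other in full. The methods of [6–8] tie the primal and dual samples together through the sparsity of $K$. Separate sampling of the two sides is treated in [9–11], and cyclic updates in [12], with extrapolation carried over between iterations.

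Valkonen [1] makes the direction itself random and local. In his doubly-stochastic method, some primal and some dual blocks take independent steps. We call these *leaders*. Other blocks, the *followers*, then use the over-relaxed values of the leaders. The sampling is subject to a nesting condition, labelled (C-nest) in [1]: all neighbours of a leader must follow, and no two followers may be coupled. If $K$ is dense, this forces a full update of one side. The step lengths of the leaders also depend on the previous sample.

These works give sufficient conditions for particular constructions. This leaves a basic question, which does not appear to have been asked: *if the direction of over-relaxation is random, which dependency patterns give a convergent method?* For instance, may each pixel choose its own role? May all blocks be visited in a random order, each using whatever new values are available?

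We answer the question completely for the iterations of Section 2 whose over-relaxation weights are unbiased. Call a block a *relay* if it receives an over-relaxed value and passes on its own within the same iteration. Theorem 5.1 states that the method converges on all problems exactly when there are no relays. The division into leaders and followers is therefore necessary in this class, while the rest of the nesting condition can be dropped.

In Section 3 we prove sufficiency, and extend the $O(1/N^2)$ rate of [1] to non-nested sampling. One special case is the unmodified Chambolle–Pock method with its direction chosen by a fair coin. It converges for $\tau\sigma\|K\|^2<1/2$, and this constant is sharp in mean square. The proofs combine the three-point estimate of the extragradient method [13], unbiased sampling of its correction term as in [14], and the testing technique of [1].

The main work is necessity, in Section 4. We construct a family of smooth five-dimensional problems on which a relay pumps energy into a slow oscillation. The analysis uses the classical device of a perturbed Lyapunov function from stochastic averaging [15]. It also applies to biased weights.

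Section 5 draws two further consequences. First, random reshuffling of three or more blocks diverges for all step lengths, although every fixed order converges for small ones. This contrasts with the multi-block ADMM on linear systems, where a fixed order can diverge [16] and reshuffling restores convergence in expectation [17]. Second, no unbiased scheme converges on all monotone inclusions. The positive results therefore depend on the operators being subdifferentials.

## 2. A general method with random over-relaxation

### 2.1. Background

We fix a finite connected bipartite graph with at least one edge. Its vertices index the primal and dual blocks, and $j\sim k$ denotes adjacency.

A *problem* assigns to each vertex a separable real Hilbert space and a convex, proper, lower semicontinuous function $f_j$ on it. The primal blocks form $x$, and the sum of their functions is $G$. The dual blocks likewise form $y$ and $F^*$. With $K$ bounded and linear, we write

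$$u=(x,y),\qquad f(u):=G(x)+F^*(y),\qquad Su:=(K^*y,-Kx),\qquad H:=\partial f+S.$$

The blocks of $S$ are required to satisfy $S_{jk}=0$ unless $j\sim k$. We assume that there is a solution $\hat u$, that is, $0\in H(\hat u)$. The duality gap is

$$\mathcal G(u):=f(u)-f(\hat u)+\langle Su,u-\hat u\rangle .$$

Since $S$ is skew-adjoint, the last term equals $\langle S\hat u,u-\hat u\rangle$. Hence $\mathcal G$ is convex and non-negative. It is the gap used in [1].

### 2.2. Sampling schemes

**Definition 2.1.** A *scheme* is a family of random indicators $\chi_j\in\{0,1\}$ and bounded random weights $\omega_{jk}\ge0$ such that

1. $\pi_j:=\mathbb P[\chi_j=1]>0$ for all $j$;
2. $\omega_{jk}=0$ unless $j\sim k$ and $\chi_j=\chi_k=1$;
3. the arcs $k\to j$ with $\omega_{jk}>0$ form no directed cycle. In particular $\omega_{jk}\omega_{kj}=0$.

On each iteration we draw an independent copy of $(\chi,\omega)$. Blocks with $\chi_j=0$ stay unchanged. Given step lengths $\tau_j>0$, the other blocks are updated by

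$$u_j^{i+1}:=\operatorname{prox}_{\tau_jf_j}\Big(u_j^i-\tau_j\sum_kS_{jk}\big[u_k^i+\omega_{jk}(u_k^{i+1}-u_k^i)\big]\Big). \tag{BP}$$

By acyclicity, these updates can be computed one after another, with one proximal step for each selected block. The initial point is deterministic, and the step lengths are constant except in Section 3.3. We write $\mathbb E_i$ for the expectation conditional on the draws that produced $u^i$.

The implicit proximal point method corresponds to $\omega_{jk}\equiv1$. We call a scheme *unbiased* if it has these weights on average:

$$\mathbb E[\omega_{jk}\mid\chi_j=1]=1,\qquad(j\sim k). \tag{C-mean}$$

Equivalently, $\mathbb E[\omega_{jk}]=\pi_j$. Any random pattern that uses each direction of each edge with positive probability can be made unbiased by inverse-probability weighting. We call a scheme *relay-free* if almost surely

$$\omega_{\ell k}\,\omega_{kj}=0\quad\text{for all } j,k,\ell. \tag{C-relay}$$

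**Example 2.1** (Random order). Update all blocks in a random order. For $j\sim k$, take $\omega_{jk}=2$ if $k$ precedes $j$, and $\omega_{jk}=0$ otherwise. Always placing the primal blocks first gives the Chambolle–Pock method. The scheme is unbiased whenever each order is as likely as its reverse.

**Example 2.2** (Global coin). Take a full $x$–$y$ step with probability $\nu\in(0,1)$, using the weight $1/\nu$. Otherwise take a full $y$–$x$ step, using the weight $1/(1-\nu)$. This scheme is unbiased and relay-free. For $\nu=1/2$, both steps are ordinary Chambolle–Pock steps.

**Example 2.3** (Local coins). Let each block independently be a leader with probability $\nu\in(0,1/2]$, a follower with probability $\nu$, and idle otherwise. Take $\omega_{jk}=2/\nu$ if $j$ is a follower and $k$ an adjacent leader, and $\omega_{jk}=0$ otherwise. Then $\mathbb E[\omega_{jk}]=2\nu=\pi_j$. This scheme is unbiased and relay-free, but not nested.

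**Remark 2.1.** Random alternation of full steps is suggested in [1, Remark 4.7]. There, as in [1, Algorithm 1] generally, the step lengths depend on the current and previous roles of a block. In (BP) they do not, so neither class of methods contains the other.

## 3. Relay-free methods

### 3.1. The basic estimate

Assume (C-mean) and (C-relay). Let $\gamma_j\ge0$ be such that $f_j-\frac{\gamma_j}2\|\cdot\|^2$ is convex. For the random operator $W$ with blocks

$$W_{jk}:=(\tau_j\tau_k/\pi_j)^{1/2}\,\omega_{jk}S_{jk},$$

we require for some $\delta\in(0,1)$ that

$$\mathbb E\|Wv\|^2\le(1-\delta)\|v\|^2\quad\text{for all } v. \tag{C-step}$$

This holds for all sufficiently small step lengths.

Consider one iteration $u=u^i\mapsto u^+$, and define

$$\bar u_j:=\operatorname{prox}_{\tau_jf_j}\big(u_j-\tau_j(Su)_j\big),\qquad d:=\bar u-u,\qquad e_j:=\sum_k\omega_{jk}S_{jk}d_k .$$

The point $\bar u$ does not depend on the current draw. If $\omega_{jk}>0$, then (C-relay) shows that block $k$ has no incoming arcs, so $u_k^+=\bar u_k$. Therefore

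$$u_j^+=\operatorname{prox}_{\tau_jf_j}\big(u_j-\tau_j[(Su)_j+e_j]\big)\quad\text{if }\chi_j=1 .$$

Moreover $e_j=0$ if $\chi_j=0$, and $\mathbb E_i[e_j]=\pi_j(Sd)_j$ by (C-mean).

A point $v=\operatorname{prox}_{\tau_jf_j}(u_j-\tau_jg)$ minimises a $(\tau_j^{-1}+\gamma_j)$-strongly convex function. Thus for all $v'$,

$$f_j(v)+\langle g,v-v'\rangle+\frac{\|v-u_j\|^2}{2\tau_j}+\frac{\tau_j^{-1}+\gamma_j}{2}\|v-v'\|^2\le f_j(v')+\frac{\|v'-u_j\|^2}{2\tau_j}.$$

For $\chi_j=1$, we add this inequality for $(v,v')=(u_j^+,\hat u_j)$ and for $(v,v')=(\bar u_j,u_j^+)$. The terms $f_j(u_j^+)$ and $\|u_j^+-u_j\|^2$ cancel. Using

$$\langle e_j,u_j^+-\bar u_j\rangle+\frac1{2\tau_j}\|u_j^+-\bar u_j\|^2\ge-\frac{\tau_j}2\|e_j\|^2,$$

we obtain

$$\begin{aligned}
f_j(\bar u_j)-f_j(\hat u_j)&+\langle(Su)_j+e_j,\bar u_j-\hat u_j\rangle+\frac{\tau_j^{-1}+\gamma_j}{2}\|u_j^+-\hat u_j\|^2\\
&\le\frac{\|u_j-\hat u_j\|^2-\|d_j\|^2}{2\tau_j}+\frac{\tau_j}{2}\|e_j\|^2 .
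\end{aligned}\tag{3.1}$$

**Lemma 3.1.** *Suppose* (C-mean), (C-relay), *and* (C-step) *hold. With $m_j:=\big(\tau_j^{-1}+(1-\pi_j)\gamma_j\big)/\pi_j$, we have*

$$\sum_j(m_j+\gamma_j)\,\mathbb E_i\|u_j^+-\hat u_j\|^2+2\mathcal G(\bar u)+\delta\sum_j\frac{\|d_j\|^2}{\tau_j}\le\sum_jm_j\|u_j-\hat u_j\|^2 .\tag{3.2}$$

*Proof.* Multiply (3.1) by $2\chi_j/\pi_j$, sum over $j$, and apply $\mathbb E_i$. Since $Su+Sd=S\bar u$, the first three terms give $2\mathcal G(\bar u)$. For the fourth, use

$$\mathbb E_i\big[\chi_j\|u_j^+-\hat u_j\|^2\big]=\mathbb E_i\|u_j^+-\hat u_j\|^2-(1-\pi_j)\|u_j-\hat u_j\|^2 .$$

Finally, (C-step) with $v_k=\tau_k^{-1/2}d_k$ gives $\sum_j\tau_j\pi_j^{-1}\mathbb E_i\|e_j\|^2\le(1-\delta)\sum_j\tau_j^{-1}\|d_j\|^2$. □

### 3.2. Constant step lengths

We write $\bar u^i$ and $d^i$ for the above quantities on iteration $i$.

**Theorem 3.1.** *Suppose* (C-mean), (C-relay), *and* (C-step) *hold. Then the iterates of* (BP) *almost surely converge weakly to a solution, and*

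$$\frac1N\sum_{i=0}^{N-1}\mathbb E\,\mathcal G(\bar u^i)\le\frac1{2N}\sum_j\frac{\|u_j^0-\hat u_j\|^2}{\pi_j\tau_j}.$$

*Proof.* Take all $\gamma_j=0$. Summing the expectations of (3.2) gives the gap estimate. It also gives $\sum_i\mathbb E\|d^i\|^2<\infty$, so $d^i\to0$ almost surely.

The rest is the quasi-Fejér argument of [18]. Put $\|v\|_m^2:=\sum_jm_j\|v_j\|^2$. For each solution $\hat u$, the sequence $\|u^i-\hat u\|_m^2$ is a non-negative supermartingale, and hence converges almost surely. On one event of full probability, this holds for a countable dense set of solutions, and therefore for all solutions.

By the definition of $\bar u^i$,

$$Sd^i-(\tau_j^{-1}d_j^i)_j\in H(\bar u^i).$$

The graph of the maximal monotone operator $H$ is weak-to-strong sequentially closed. Every weak cluster point of $(u^i)$ is therefore a solution. Opial's lemma in the norm $\|\cdot\|_m$ completes the proof. □

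**Example 3.1** (Step lengths for the coins). Use a common primal step length $\tau$ and a common dual step length $\sigma$. In Example 2.2,

$$\mathbb E\|Wv\|^2=\tau\sigma\big(\nu^{-1}\|Kv_x\|^2+(1-\nu)^{-1}\|K^*v_y\|^2\big),$$

so (C-step) amounts to $\tau\sigma\|K\|^2<\min\{\nu,1-\nu\}$. In Example 2.3, let $P$ be the projection onto the leaders. Independence gives

$$\mathbb E\|Wv\|^2=2\tau\sigma\nu^{-2}\,\mathbb E\|SPv\|^2\le2\tau\sigma\nu^{-1}\|K\|^2\|v\|^2 .$$

Thus $\tau\sigma\|K\|^2<\nu/2$ suffices, however many blocks there are and however dense $K$ is.

**Example 3.2** (Sharpness for the fair coin). Take scalar $x$ and $y$, with $f=0$, $K=s$, and $\tau=\sigma=1$. The two steps of Example 2.2 with $\nu=1/2$ are given by the matrices

$$\begin{pmatrix}1-s^2&-s\\ s&1-s^2\end{pmatrix}\pm s^2\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

Hence $\mathbb E\|u^N\|^2=(1-s^2+2s^4)^N\|u^0\|^2$. For $u^0\ne0$, this does not tend to zero if $s^2=1/2$, and it grows exponentially if $s^2>1/2$.

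### 3.3. Blockwise acceleration

The metric in (3.2) is block-diagonal. We can therefore accelerate without changing the weights, and the strongly convex blocks may be partly primal and partly dual.

**Theorem 3.2.** *Suppose* (C-mean), (C-relay), *and* (C-step) *hold. Let $\mathcal C$ be a set of blocks with $\gamma_j>0$ that contains an endpoint of every edge, and set $\gamma_j:=0$ outside $\mathcal C$. Define*

$$\rho:=\min_{j\in\mathcal C}\frac{\pi_j\gamma_j\tau_j}{3+\gamma_j\tau_j},\qquad\eta_i:=1+\rho i .$$

*On iteration $i$, use the step lengths $\tau_j/\eta_i$ for $j\in\mathcal C$, and $\tau_j\eta_i$ for $j\notin\mathcal C$. Then*

$$\eta_N^2\sum_{j\in\mathcal C}\frac{\mathbb E\|u_j^N-\hat u_j\|^2}{\pi_j\tau_j}+2\sum_{i=0}^{N-1}\eta_i\,\mathbb E\,\mathcal G(\bar u^i)\le\sum_jm_j\|u_j^0-\hat u_j\|^2 .$$

*In particular, the mean squared errors on $\mathcal C$ and the $\eta_i$-weighted average of the expected gaps are $O(1/N^2)$.*

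*Proof.* Let $W_i$ and $m_{j,i}$ correspond to the step lengths of iteration $i$. Let $J$ be the identity on the blocks in $\mathcal C$, and minus the identity on the others. As no edge has both endpoints outside $\mathcal C$,

$$W_i=\tfrac12(1+\eta_i^{-1})\,W-\tfrac12(1-\eta_i^{-1})\,JWJ .$$

This is a convex combination of two operators that satisfy (C-step), so $W_i$ satisfies it too.

Set $\phi_{j,i}:=\eta_im_{j,i}$. For $j\notin\mathcal C$, this is constant in $i$. For $j\in\mathcal C$, we use $\rho\le1\le\eta_i$ to get

$$\pi_j(\phi_{j,i+1}-\phi_{j,i})=\frac{\rho(2\eta_i+\rho)}{\tau_j}+\rho(1-\pi_j)\gamma_j\le\rho\eta_i\Big(\frac3{\tau_j}+\gamma_j\Big)\le\pi_j\gamma_j\eta_i .$$

In both cases $\phi_{j,i+1}\le\eta_i(m_{j,i}+\gamma_j)$. After multiplication by $\eta_i$, the expectations of (3.2) therefore telescope. It remains to note that $\phi_{j,N}\ge\eta_N^2/(\pi_j\tau_j)$ for $j\in\mathcal C$. □

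**Remark 3.1.** The method does not compute all of $\bar u^i$. To output a point with the stated expected gap, draw one index $i<N$ with probability proportional to $\eta_i$ (uniformly in Theorem 3.1), and compute $\bar u^i$ for that index only.

## 4. Methods with relays

In this section we assume neither (C-mean) nor (C-relay). Take a block, labelled $0$, with two distinct neighbours, labelled $1$ and $2$. Define

$$A:=\frac{\omega_{01}}{\pi_1}-\frac{\omega_{02}}{\pi_2},\qquad B:=\frac{\omega_{10}}{\pi_1}-\frac{\omega_{20}}{\pi_2},\qquad\kappa:=\mathbb E[AB]-\frac{\mathbb E[A]\,\mathbb E[B]}{\pi_0}. \tag{4.1}$$

Both $A$ and $B$ vanish when $\chi_0=0$, so $\kappa=\pi_0\operatorname{Cov}(A,B\mid\chi_0=1)$. We show that $\kappa\neq0$ causes divergence. Exchanging $x$ with $y$, and $K$ with $-K^*$, if necessary, we may assume that block $0$ is dual.

### 4.1. The model problem

The idea is to join $x_1$ and $x_2$ by a spring, and let them oscillate slowly together. When $\kappa\ne0$, the random weights change their mean speed by an amount proportional to the stiffness of the spring. We make the stiffness depend on the phase, so that each period adds energy.

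Set $\psi(0,0):=0$, and otherwise

$$\psi(r,q):=\frac{r^2+q^2}{2}+\mu\,rq\Big(1-\frac{|q|}{\sqrt{r^2+q^2}}\Big).$$

A function of the polar form $s^2\Theta(\theta)$ has a Lipschitz gradient if $\Theta$ is periodic with a Lipschitz derivative. This applies to the coefficient of $\mu$, for which $\Theta(\theta)=\cos\theta\sin\theta\,(1-|\sin\theta|)$. We may thus fix $\mu_0>0$ such that $\nabla\psi-I$ is $\frac12$-Lipschitz for $\mu=\pm\mu_0$.

Then $\psi$ and its conjugate $\psi^*$ are strongly convex with Lipschitz gradients. These gradients are mutually inverse and positively homogeneous of degree one. Direct differentiation gives

$$\partial_1\psi(0,q)=0,\qquad\partial_1^2\psi(r,q)=1+3\mu\frac{rq|q|^3}{(r^2+q^2)^{5/2}}. \tag{4.2}$$

We set $\partial_1^2\psi(0,0):=1$. This second derivative is homogeneous of degree zero and Lipschitz on the unit circle. Hence

$$|v|\,\big|\partial_1^2\psi(v')-\partial_1^2\psi(v)\big|\le C|v'-v|,\qquad(v,v'\in\mathbb R^2). \tag{4.3}$$

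Let blocks $1$ and $2$ be scalars $x_1$ and $x_2$, and let block $0$ be $y=(p,z)\in\mathbb R\times\mathbb R^2$. All other blocks have dimension zero. For $h\in(0,1)$, we take

$$G=0,\qquad F^*(p,z)=h^{-1}\psi^*(z),\qquad Kx=(-h^3x_1,\;x_1-x_2,\;h^2x_1). \tag{P$_h$}$$

Then $\|K\|\le2$, and the only solution is $0$. Indeed, $K^*y=0$ gives $z_1=0$ and $z_2=hp$. The equation $Kx=\nabla F^*(y)$ gives $x_1=0$ and $\partial_2\psi^*(z)=0$. Thus $\langle\nabla\psi^*(z),z\rangle=0$, so $z=0$, and then $p=x_2=0$.

For the rest of this section, the scheme and the step lengths are arbitrary but fixed, and $h$ is sufficiently small. The constants $c,C>0$, and those in $O(\cdot)$, may change from line to line. They do not depend on $h$, on the iterate, or on the draw.

### 4.2. Slow and fast variables

Introduce

$$r:=h^{-2}(x_1-x_2),\qquad Z:=h^{-3}z,\qquad g_1:=p-Z_1-h^2Z_2,\qquad g_2:=Z_1,$$

so that $-K^*y=h^3(g_1,g_2)$. Write $\Delta$ for the increment over one iteration, and put

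$$\xi:=h^{-3}(\omega_{01}\Delta x_1-\omega_{02}\Delta x_2).$$

Then (BP) becomes

$$\Delta x_j=h^3\tau_j(\chi_jg_j+\omega_{j0}\Delta g_j),\qquad(j=1,2), \tag{4.4a}$$

$$\Delta p=-h^3\tau_0\chi_0(x_1+\omega_{01}\Delta x_1), \tag{4.4b}$$

$$Z^+=\nabla\psi\big((r+h\xi,\;x_1+\omega_{01}\Delta x_1)-h\tau_0^{-1}\Delta Z\big)\quad\text{if }\chi_0=1, \tag{4.4c}$$

with $Z^+=Z$ if $\chi_0=0$. Here (4.4c) is the optimality condition of the proximal step, with $\nabla\psi^*$ inverted. From now on we only use (4.4), and not the acyclicity of the scheme.

Set $t_j:=\pi_j\tau_j$, as well as $t:=(t_1^{-1}+t_2^{-1})^{-1}$ and $\bar B:=\mathbb E[B]/\pi_0$. The *slow variables* are

$$w:=(q,p),\quad\text{where}\quad q:=t\big(x_1/t_1+x_2/t_2+\bar Bz_1\big).$$

In particular $|w|\le C\|u\|$. The slopes of $\partial_1\psi(\cdot,q)$ lie in $[\frac12,\frac32]$. There is therefore a unique $r_*=r_*(w)$ with

$$\partial_1\psi(r_*,q)=tp/t_2 .$$

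The function $r_*$ is Lipschitz and positively homogeneous. By (4.2), it has the sign of $p$.

The *fast variables* measure the distance from equilibrium of the spring. We define them, together with two norms, by

$$a:=r-r_*(w),\qquad b:=Z-\nabla\psi(r,q),\qquad D:=a^2+|b|^2,\qquad M:=(|w|^2+D)^{1/2}.$$

Then $r,Z=O(M)$ and $x_1=q+O(h^2M)$. Also $Z_1=tp/t_2+\lambda a+b_1$ for some $\lambda\in[\frac12,\frac32]$ that depends only on the current iterate. Consequently

$$t_1g_1=tp-t_1(\lambda a+b_1)+O(h^2M),\qquad t_2g_2=tp+t_2(\lambda a+b_1). \tag{4.5}$$

### 4.3. Contraction of the fast variables

**Lemma 4.1.** *We have*

$$|\Delta w|\le Ch^3M\quad\text{and}\quad\mathbb E_i[D^+]\le(1-ch)D+Ch^2|w|^2 . \tag{4.6}$$

*If $\pi_0=\pi_1=\pi_2=1$, the second estimate holds without the expectation.*

*Proof.* From (4.4),

$$\begin{gathered}
|\Delta x|\le Ch^3(M+|\Delta p|+|\Delta Z|),\qquad|\Delta p|\le Ch^3(M+|\Delta x|),\\
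|\Delta Z|\le C(M+h^{-2}|\Delta x|+h|\Delta Z|).
\end{gathered}$$

Inserting the first bound into the other two gives $|\Delta p|+|\Delta Z|\le CM$ for small $h$. It follows that $\Delta x,\Delta p,\Delta q=O(h^3M)$, that $\Delta r=O(hM)$, and that $\xi=O(M)$. This proves the first claim.

If $\chi_0=1$, then (4.4c) now gives $Z^+=\nabla\psi(r,q)+O(hM)$. For either value of $\chi_0$, therefore,

$$\Delta Z=-\chi_0b+O(hM),\qquad b^+=(1-\chi_0)b+O(hM). \tag{4.7}$$

In particular $\Delta g_j=O(|b|+hM)$. Since $\Delta r_*=O(h^3M)$, equations (4.4a) and (4.5) yield

$$\Delta a=h\Big[\Big(\frac{\chi_1}{\pi_1}-\frac{\chi_2}{\pi_2}\Big)tp-(\tau_1\chi_1+\tau_2\chi_2)\lambda a+O(|b|+hM)\Big].$$

The first term in the brackets has mean zero, and $\lambda\ge\frac12$. Thus

$$\begin{aligned}
\mathbb E_i[(a^+)^2]&\le\big(1-(t_1+t_2)h\big)a^2+Ch|a||b|+Ch^2M^2,\\
\mathbb E_i|b^+|^2&\le(1-\pi_0/2)|b|^2+Ch^2M^2 .
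\end{aligned}$$

We add these estimates and use $Ch|a||b|\le\frac{\pi_0}4|b|^2+C'h^2a^2$. For small $h$, the terms of order $h^2D$ are absorbed, and (4.6) follows. The expectation only served to average the indicators $\chi_j$, which gives the last claim. □

### 4.4. Drift of the slow variables

We now compute $\mathbb E_i[\Delta w]$ up to order $h^4$. Put $\widetilde B:=B-\bar B\chi_0$. This vanishes when $\chi_0=0$, and satisfies

$$\mathbb E[\widetilde B]=0,\qquad\mathbb E[A\widetilde B]=\kappa .$$

We have $\Delta g_1=-\Delta Z_1+O(h^2M)$ and $\Delta g_2=\Delta Z_1$. Hence (4.4a) gives

$$\Delta q=h^3t\Big[\frac{\chi_1}{\pi_1}g_1+\frac{\chi_2}{\pi_2}g_2-\widetilde B\,\Delta Z_1+O(h^2M)\Big]. \tag{4.8}$$

The first two terms in the brackets have mean $g_1+g_2=p+O(h^2M)$.

To evaluate the third term, suppose $\chi_0=1$, and abbreviate $\mathcal E:=\sqrt D+hM$. By (4.4a), (4.5), and (4.7), we have $\xi=tAp+O(\mathcal E)$ and $\Delta Z=O(\mathcal E)$. So (4.4c) gives

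$$Z_1^+=\partial_1\psi(r+htAp,\,q)+O(h\mathcal E).$$

The segment from $(r,q)$ to $(r+htAp,q)$ lies within distance $O(\mathcal E)$ of $(r_*,q)$. Moreover $|p|\le C|(r_*,q)|$ by the definition of $r_*$. Integrating $\partial_1^2\psi$ along the segment and using (4.3), we obtain

$$\Delta Z_1=-b_1+htAp\,\partial_1^2\psi(r_*,q)+O(h\mathcal E).$$

As $b_1$ does not depend on the current draw, it drops out of $\mathbb E_i[\widetilde B\Delta Z_1]$. From (4.8) and (4.4b) we conclude that

$$\mathbb E_i[\Delta w]=h^3\,(tp,\,-t_0q)-h^4\big(\kappa t^2p\,\partial_1^2\psi(r_*,q),\,0\big)+O(h^4\mathcal E). \tag{4.9}$$

The leading term is a harmonic oscillation, and the second term feeds it.

**Lemma 4.2.** *Suppose $\mu\kappa<0$. Then there is a convex differentiable function $U$ with $c|w|^2\le U(w)\le C|w|^2$ and $|\nabla U(w)|\le C|w|$, such that*

$$\langle\nabla U(w),\mathbb E_i[\Delta w]\rangle\ge h^4\big(c|w|^2-CD\big). \tag{4.10}$$

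*Proof.* For $U_0(w):=q^2/(2t)+p^2/(2t_0)$, equation (4.9) gives

$$\langle\nabla U_0(w),\mathbb E_i[\Delta w]\rangle=h^4\big[Q(w)+O(|w|\mathcal E)\big].$$

Here $Q(0)=0$, and otherwise by (4.2),

$$Q(w)=-\kappa t\,qp+3t|\mu\kappa|\,\frac{p\,r_*\,|q|^5}{(r_*^2+q^2)^{5/2}} .$$

In the coordinates $w=s(\sqrt{2t}\sin\theta,\sqrt{2t_0}\cos\theta)$, we have $U_0=s^2$ and $Q=s^2Q_1(\theta)$, with $Q_1$ periodic and Lipschitz. The term $qp$ averages to zero over $\theta$. The second term of $Q$ is non-negative, because $r_*$ has the sign of $p$, and it is positive when $qp\ne0$. The mean $\bar Q$ of $Q_1$ is therefore positive.

Define

$$U_1(w):=\frac{s^2}{\sqrt{tt_0}}\int_0^\theta\big(\bar Q-Q_1(\theta')\big)\,d\theta' .$$

The integral is periodic with a Lipschitz derivative, so $\nabla U_1$ is Lipschitz. The flow of $(tp,-t_0q)$ is $\dot s=0$, $\dot\theta=\sqrt{tt_0}$. Hence

$$\langle\nabla U_1(w),(tp,-t_0q)\rangle=\bar QU_0(w)-Q(w).$$

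For small $h$, the function $U:=U_0+hU_1$ is convex and satisfies the stated bounds. By (4.9),

$$\langle\nabla U(w),\mathbb E_i[\Delta w]\rangle=h^4\big[\bar QU_0(w)+O\big(|w|\sqrt D+hM^2\big)\big].$$

Young's inequality now gives (4.10). □

### 4.5. Growth of the iterates

Lemmas 4.1 and 4.2 give the following result by martingale arguments, which we carry out in Appendix A.

**Theorem 4.1.** *Suppose $\kappa\ne0$, and choose $\mu=\pm\mu_0$ with $\mu\kappa<0$. For any step lengths, there exist $h_0,c,C>0$ such that for all $h\le h_0$, the iterates of* (BP) *on* (P$_h$)*, started from $x^0=(1,1)$ and $y^0=0$, satisfy:*

(i) *$\mathbb E\|u^N\|^2\ge c(1+ch^4)^N$ for all $N$.*

(ii) *$\mathbb P[\sup_i\|u^i\|<R]\le ChR^4$ for all $R\ge1$.*

(iii) *If $\pi_0=\pi_1=\pi_2=1$, then $\liminf_{N\to\infty}N^{-1}\log\|u^N\|\ge ch^4$ almost surely.*

## 5. The convergence criterion

### 5.1. One problem for all schemes and step lengths

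In Theorem 4.1, the scheme and the step lengths only affect the sign of $\mu$ and the threshold $h_0$. We can therefore collect all the counterexamples into one.

Let (P$_\infty$) be the Hilbert direct sum of the problems (P$_h$) over all choices of the blocks $0,1,2$, both signs of $\mu$, and all $h=2^{-n}$, $n\ge1$. It depends only on the graph, has $\|K\|\le2$, and has the unique solution $0$. On each summand with $h=2^{-n}$, we start from $1/n$ times the initial point of Theorem 4.1. These components are square-summable.

**Proposition 5.1.** *Suppose a scheme has $\kappa\ne0$ for some block and two of its neighbours. Then on* (P$_\infty$)*, for every choice of step lengths, the iterates are almost surely unbounded, and $\mathbb E\|u^N\|^2$ grows exponentially. If every iteration updates all blocks, then $\|u^N\|$ grows exponentially almost surely.*

*Proof.* The iteration acts on each summand separately, and commutes with multiplication by positive scalars. The two growth claims follow from Theorem 4.1(i) and (iii), applied to one summand. Part (ii) with $R=n^2$ gives

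$$\mathbb P\big[\sup\nolimits_i\|u^i\|<n\big]\le C\,2^{-n}n^8$$

for all large $n$. Letting $n\to\infty$ proves unboundedness. □

We can now answer the question of the Introduction.

**Theorem 5.1.** *For an unbiased scheme, the following are equivalent.*

(a) *The scheme is relay-free.*

(b) *For every problem, all sufficiently small step lengths, and every initial point, the iterates of* (BP) *almost surely converge weakly to a solution.*

(c) *For every problem and every initial point, there exist step lengths for which the iterates of* (BP) *are bounded with positive probability.*

*Proof.* Theorem 3.1 shows that (a) implies (b), and clearly (b) implies (c).

Suppose (a) fails. After relabelling, $\omega_{20}\omega_{01}>0$ with positive probability. Acyclicity shows that the blocks $1$ and $2$ are distinct, and that $\omega_{01}\omega_{10}=\omega_{02}\omega_{20}=0$. By (C-mean), $\mathbb E[B]=0$. Therefore (4.1) reduces to

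$$\kappa=-\frac{\mathbb E[\omega_{20}\omega_{01}+\omega_{10}\omega_{02}]}{\pi_1\pi_2}<0 .$$

By Proposition 5.1, (c) fails. □

### 5.2. Random orders

The next result applies to any law of the order, unbiased or not.

**Corollary 5.1.** *In Example 2.1, allow the weight $2$ to be replaced by any positive constant. Then the iterates on* (P$_\infty$) *grow exponentially almost surely, for every choice of step lengths, unless one of the following holds:*

(a) *the direction of every edge is deterministic;*

(b) *almost surely, each iteration is a full $x$–$y$ step or a full $y$–$x$ step.*

*In particular, uniform reshuffling of three or more blocks diverges.*

*Proof.* For an edge $e$, let $\zeta_e\in\{0,1\}$ indicate that its primal endpoint goes first. Let $e$ and $e'$ be two edges that meet at block $0$. Then $A$ is a non-zero multiple of $\zeta_e-\zeta_{e'}$, and $B=-A$. Thus $\kappa=-\operatorname{Var}(A)$.

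Proposition 5.1 applies unless all these differences are almost surely constant. In that case, by connectedness, $\zeta_e-\zeta_{e'}$ is constant for every pair of edges. If some $\zeta_e$ takes both values, these constants must vanish, which is (b). Otherwise (a) holds. □

**Remark 5.1** (Fixed orders). In case (a) with the weight $2$, the iteration reads $0\in H(u^{i+1})+L(u^{i+1}-u^i)$, where $L_{jj}=\tau_j^{-1}I$ and $L_{jk}=(\omega_{jk}-1)S_{jk}$ for $j\ne k$. The operator $L$ is self-adjoint, and positive definite for small step lengths. The method is then a proximal point method, as in [19], and converges. Thus reshuffling diverges even though every order that it samples converges on its own. Since a fixed order may contain relays, this also shows that (C-mean) cannot be dropped from Theorem 5.1.

### 5.3. Monotone inclusions

The Chambolle–Pock method remains convergent when the subdifferentials are replaced by maximal monotone operators, and the proximal maps by resolvents [3]. The derivation of (3.1), however, relied on cancelling function values. This cannot be avoided.

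**Corollary 5.2.** *Allow arbitrary maximal monotone operators in place of the $\partial f_j$. Then there is a solvable inclusion and an initial point for which every unbiased scheme, with any step lengths, has almost surely unbounded iterates. For the global coin of Example 2.2, they grow exponentially almost surely.*

*Proof.* Fix an edge between a primal block $1$ and a dual block $0$. In (P$_h$), write $Kx=K_1x_1+K_2x_2$. Move the variable $x_2$ into block $0$, and equip that block with the maximal monotone operator

$$(x_2,y)\mapsto\big(K_2^*y,\ \nabla F^*(y)-K_2x_2\big).$$

Its resolvent treats the coupling $K_2$ implicitly. The iterates therefore satisfy (4.4) with $\tau_2=\tau_0$ and $\chi_2=\omega_{02}=\omega_{20}=\chi_0$. As acyclicity was not used after (4.4), Theorem 4.1 applies.

Multiples of $\chi_0$ do not affect the conditional covariance in (4.1). By (C-mean),

$$\kappa=\frac1{\pi_1^2}\Big(\mathbb E[\omega_{01}\omega_{10}]-\frac{\mathbb E[\omega_{01}]\,\mathbb E[\omega_{10}]}{\pi_0}\Big)=-\frac1{\pi_1}<0 .$$

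We take $\mu=\mu_0$, form the direct sum over $h=2^{-n}$, and argue as in Proposition 5.1. □

## Conclusions

Among the unbiased schemes (BP), convergence on all convex problems is decided by one combinatorial property, the absence of relays. Blocks may choose to lead, follow, or rest independently of each other, and blockwise acceleration is retained. A relay of any positive probability cannot be compensated by shorter steps.

For biased schemes, we have only a necessary condition, namely the vanishing of the covariances (4.1). The simplest case that we leave undecided is an unfair global coin used with the weight $2$ instead of the weights of Example 2.2. Our divergence results also say nothing about methods that carry extrapolation or step length corrections between iterations.

## A. Proof of the growth estimates

We prove Theorem 4.1. The initial point has $w^0=(1,0)$ and $D_0=1$. Since $|w|\le C\|u\|$, it suffices to prove the claims for $w$. By convexity,

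$$\Delta U\ge\langle\nabla U(w),\Delta w\rangle. \tag{A.1}$$

*Proof of (i).* Let $V:=U-\Lambda h^3D$ for a constant $\Lambda>0$. By (A.1), (4.6), and (4.10),

$$\mathbb E_i[\Delta V]\ge h^4\big[(c-C\Lambda h)|w|^2+(c\Lambda-C)D\big].$$

Choose first $\Lambda$ large and then $h$ small. The right-hand side is then at least $ch^4U\ge ch^4V$, and $V_0\ge c$. Hence

$$\mathbb E\,U(w^N)\ge\mathbb E\,V_N\ge c(1+ch^4)^N .\qquad\square$$

*Proof of (ii).* Let $N:=\lceil\Lambda R^2h^{-4}\rceil$ for a constant $\Lambda\ge1$ to be chosen. Define the stopping time

$$n_*:=\min\big\{N,\ \inf\{i:|w^i|\ge R\}\big\}.$$

Summing (4.6) up to $n_*$ gives

$$\mathbb E\sum_{i<n_*}D_i\le C(h^{-1}+hR^2N)\le ChR^2N. \tag{A.2}$$

Consider the martingale

$$X_n:=\sum_{i<\min\{n,n_*\}}\big\langle\nabla U(w^i),\,\Delta w^i-\mathbb E_i[\Delta w^i]\big\rangle .$$

Its increments are bounded by $CRh^3M_i$, where $M_i^2\le R^2+D_i$ for $i<n_*$. So (A.2) yields

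$$\mathbb E[X_N^2]\le Ch^6R^4N\le C\Lambda h^2R^6 .$$

By (A.1) and (4.10), for all $n\le n_*$,

$$U(w^n)\ge U(w^0)+ch^4\sum_{i<n}|w^i|^2-Y,\qquad Y:=Ch^4\sum_{i<n_*}D_i+\max_{n\le N}|X_n| . \tag{A.3}$$

From (A.2) and Doob's inequality, $\mathbb E[Y]\le C\Lambda hR^4$. By Markov's inequality, the event $Y\le U(w^0)/2$ therefore fails with probability at most $C\Lambda hR^4$.

On this event, (A.3) first gives $|w^n|\ge c$ for all $n\le n_*$. Inserting this back into (A.3) gives $|w^{n_*}|^2\ge ch^4n_*$, with $c$ independent of $\Lambda$. We fix $\Lambda\ge1/c$. If $n_*=N$, it follows that $|w^N|\ge R$. If $n_*<N$, then $|w^{n_*}|\ge R$ by definition. □

*Proof of (iii).* Put $\beta_i:=D_i/|w^i|^2$, so that $\beta_0=1$. If $\beta_i\le1$, then $|\Delta w^i|\le Ch^3|w^i|$. The pathwise form of (4.6) then gives

$$\beta_{i+1}\le(1-ch)\beta_i+Ch^2\le1 .$$

By induction this holds for all $i$. Hence $\beta_i\le Ch$ from some deterministic index onwards.

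From that index on, (A.1) and (4.10) give $\mathbb E_i[\Delta U]\ge ch^4U$, while $|\Delta U|\le Ch^3U$. Since $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$,

$$\mathbb E_i[\Delta\log U]\ge ch^4-Ch^6\ge\tfrac c2h^4 .$$

The increments of $\log U$ are bounded. The strong law of large numbers for bounded martingale differences therefore gives $\liminf_NN^{-1}\log U(w^N)\ge\frac c2h^4$ almost surely. □
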